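\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\calI}{\mathcal I}
\newcommand{\calL}{\mathcal L}
\newcommand{\calE}{\mathcal E}
\newcommand{\calC}{\mathcal C}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Gaussian isoperimetry under uniform distance]{Gaussian isoperimetry for time-homogeneous elliptic diffusions under uniform distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small Consider a time-homogeneous, uniformly elliptic diffusion in $\R^d$ whose diffusion matrix is bounded and H\"older continuous and whose drift is Lipschitz plus bounded measurable. We show that its law on path space satisfies the Gaussian isoperimetric inequality for the uniform norm. This implies the logarithmic Sobolev inequality, and so strengthens the transportation cost inequality for this class. Examples with bounded Lipschitz coefficients show that neither ellipticity nor time homogeneity can be dropped.}

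\section{\bf Introduction}

Let $W=C([0,1],\R^d)$ carry the uniform norm $\|\cdot\|$ and let $P$ be a probability on $W$. We shall compare three properties of $P$. The first is the transportation cost inequality
\begin{equation}\label{T2}
d_W^2(P,Q)\le C\,H(Q|P)\qquad\text{for every probability }Q,
\end{equation}
where $d_W^2(P,Q)$ is the least mean value of $\|x-y\|^2$ under a coupling of $P$ and $Q$, and $H$ is the relative entropy. The second is the logarithmic Sobolev inequality
\begin{equation}\label{LS}
\Ent_P(f^2):=\int f^2\log\frac{f^2}{\int f^2dP}\,dP\le C\int|\nabla f|^2dP
\end{equation}
for bounded Lipschitz $f$, where $|\nabla f|(x)=\limsup_{y\to x}|f(y)-f(x)|/\|y-x\|$. The third is the Gaussian isoperimetric inequality
\begin{equation}\label{GI}
P(A_r)\ge\Phi\big(\Phi^{-1}(P(A))+cr\big)\qquad\text{for all Borel sets $A$ and all $r>0$},
\end{equation}
where $A_r=\{x:\dist(x,A)\le r\}$, $\Phi$ is the standard normal distribution function and $c>0$. One has $\eqref{GI}\Rightarrow\eqref{LS}\Rightarrow\eqref{T2}$, and the last implication cannot be reversed (cf.\ \cite{CG}).

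Inequality \eqref{T2} goes back to Talagrand \cite{Tal}. By means of the Girsanov theorem it was extended to the Wiener measure in \cite{FU} and to diffusions in \cite{DGW,WZ,Pal}. \"Ust\"unel \cite[Theorem 1]{Us} obtained it, with a dimension-free constant, for Lipschitz equations which may be degenerate and time dependent and may have a path-dependent drift. (The diffusion coefficient must also be bounded, and its bound enters the constant; cf.\ \cite[Remark 3.3]{BL}.) Later work has relaxed the regularity in the elliptic case, down to measurable drifts and Sobolev diffusion coefficients \cite{BT,BMT,SYZ}, or has replaced $d_W$ by an adapted distance \cite{BL}. In these papers the conclusion on path space is always a transport inequality. The stronger properties \eqref{LS} and \eqref{GI} are classical for the Wiener measure \cite{Gr,Bor,ST}, hence for its Lipschitz images, which cover additive noise with a Lipschitz drift. For general multiplicative noise, the path space results known to us \cite{AE,Hsu,CHL,FWW,Ko} rest on curvature hypotheses, which involve two derivatives of the diffusion matrix.

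We prove \eqref{GI} without any derivative of the coefficients. Theorem \ref{th-1} covers time-homogeneous, uniformly elliptic equations with a bounded H\"older diffusion matrix and a drift which is Lipschitz plus bounded measurable. To our knowledge, \eqref{LS} and \eqref{GI} are new even for a Lipschitz diffusion coefficient and zero drift. Theorem \ref{th-2} treats drifts in $L^p+L^\infty$, $p>d$. Ellipticity and time homogeneity are not required in \cite{Us}, but Theorem \ref{th-3} shows that \eqref{LS} can fail in the setting of that paper as soon as either one is removed. Our constants depend on the dimension, and we do not treat path-dependent drifts.

The proof does not use the Girsanov coupling. We build the path from its dyadic midpoints, as in L\'evy's construction and in \cite{KMT}, and we follow the gradients of the successive conditional expectations, as in the martingale method of \cite{LY}. This works as long as the increments are not too large. Fast paths are controlled by the conservation of energy, and this is where time homogeneity is used. The resulting estimate plays the role of the $U$-bounds of \cite{IKZ}. To reduce everything to smooth coefficients and finitely many times, we use the following elementary counterpart of the stability lemma of \cite{DGW,Us}.

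\begin{lemma}\label{stab}
If $P_k\to P$ weakly and each $P_k$ satisfies \eqref{GI} with the same $c$, then so does $P$. The image of a measure satisfying \eqref{GI} under an $M$-Lipschitz map satisfies \eqref{GI} with constant $c/M$.
\end{lemma}

\begin{proof}
The set $G=\{\dist(\cdot,A)<\eta\}$ is open, and the closed set $A_{r+\eta}$ contains $G_r$. By the portmanteau theorem,
$$P(A_{r+\eta})\ge\limsup_kP_k(G_r)\ge\Phi\big(\Phi^{-1}(P(A))+cr\big).$$
Let $\eta\downarrow0$. For an $M$-Lipschitz map $T$, use $(T^{-1}A)_{r/M}\subset T^{-1}(A_r)$.
\end{proof}

\section{\bf Diffusion processes with H\"older coefficients}

Let $B$ be a Brownian motion in $\R^d$ and consider the equation with Borel coefficients
\begin{equation}\label{sde}
dX_t=\sigma(X_t)\,dB_t+b(X_t)\,dt,\qquad X_0=x_0 .
\end{equation}
Put $a=\sigma\sigma^*$. We assume that, for some $K\ge1$, $\alpha\in(0,1]$ and all $x,y$,
\begin{gather}
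K^{-1}\mathrm{Id}\le a(x)\le K\,\mathrm{Id},\qquad |a(x)-a(y)|\le K|x-y|^\alpha,\label{Ha}\\
|b(x_0)|\le K,\qquad |b(x)-b(y)|\le K(1+|x-y|).\label{Hb}
\end{gather}
Then \eqref{sde} has a weak solution, which is unique in law \cite{SV}.

\begin{theorem}\label{th-1}
Under \eqref{Ha} and \eqref{Hb}, the law $P$ of the solution of \eqref{sde} satisfies \eqref{GI} with a constant $c>0$ depending only on $d,\alpha,K$.
\end{theorem}

\begin{corollary}\label{cor}
Under the same hypotheses, $P$ satisfies \eqref{LS} and \eqref{T2} with $C=C(d,\alpha,K)$. Moreover, if $|\log dQ/dP|\le\lambda$, there is a coupling of $P$ and $Q$ under which $\|x-y\|\le C\min(\lambda,\sqrt\lambda)$ almost surely.
\end{corollary}

\begin{proof}
These are standard consequences of \eqref{GI}. A bounded Lipschitz $f$ has the law of $T(\xi)$, with $\xi$ standard normal and $T$ nondecreasing, and $T$ is Lipschitz by \eqref{GI}. The co-area inequality of \cite{BH}, applied to $\phi(f)$ with $\phi$ increasing and $C^1$, gives $E[\phi'(f)|\nabla f|]\ge cE[\phi'(T(\xi))T'(\xi)]$. Since $T'(\xi)$ is a.s.\ a function of $T(\xi)$, Jensen's inequality yields $c^2E[T'(\xi)^2]\le E|\nabla f|^2$. Now \eqref{LS} follows from Gross' inequality for $\xi$. It implies \eqref{T2} by the Otto--Villani theorem \cite{OV}, which is valid on complete separable metric spaces \cite{GL}.

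For the last claim, the function $\ell=\log(\Phi/(1-\Phi))$ satisfies $\ell'(s)\ge c'(1+|s|)$ with an absolute constant $c'>0$. Its values at $\Phi^{-1}(Q(A))$ and $\Phi^{-1}(P(A))$ differ by at most $2\lambda$. Hence $Q(A)\le P(A_r)$ for all $A$, with $r=C\min(\lambda,\sqrt\lambda)$, and Strassen's theorem \cite{Str} provides the coupling.
\end{proof}

The proof of Theorem \ref{th-1} occupies the next three sections. We may take $x_0=0$. Compose $b$ with the projection on a large ball, then mollify $a$ and $b$. The new coefficients satisfy \eqref{Ha} and \eqref{Hb} with $3K$ in place of $K$, and they converge to $a$ uniformly and to $b$ in every $L^p_{\rm loc}$, $p<\infty$. The corresponding laws converge weakly to $P$, by tightness, Krylov's estimate and uniqueness in law (cf.\ \cite[Section 11.3]{SV}). By Lemma \ref{stab} we may therefore assume that \emph{$a$, $b$ and all their derivatives are bounded}. The transition density $p_t(x,y)$ is then smooth and positive.

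From now on $C$ and $c$ denote positive constants which depend only on $d,\alpha,K$ and may change from line to line. The threshold implicit in ``$n$ large'' depends only on the same quantities. We set
$$
h_n=2^{-n},\qquad r_n=n2^{-n/2},\qquad v_n=r_n/h_n=n2^{n/2},\qquad \Lambda=8K^2,\qquad D=e^\Lambda .
$$

\section{\bf Transition densities at small times}

With H\"older coefficients there is no uniform bound on $\nabla_yp_t(x,y)$. There is one for ratios of densities, because a solution of the forward equation is more regular at the points where it vanishes. For elliptic equations this phenomenon is studied in \cite{LPS,CDKK}. The following parabolic version is proved by Campanato's iteration. Let $\calC_r=(-r^2,0]\times\{|\eta|<r\}$.

\begin{lemma}\label{zero}
Let $w(s,\eta)$ be smooth on the closure of $\calC_1$, with $w(0,0)=0$ and
$$\partial_sw=\tfrac12\partial_{ij}(A_{ij}w)-\dv(Vw).$$
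Suppose that $K^{-1}\mathrm{Id}\le A(0)\le K\,\mathrm{Id}$, $|A(\eta)-A(0)|\le\kappa|\eta|^\alpha$ and $|V|\le\kappa$. If $\kappa\le\kappa_0(d,\alpha,K)$, then for every $\Xi\in\R^d$,
$$
|\nabla w(0,0)-\Xi|\le C\Big(\sup_{\calC_1}|w-\Xi\cdot\eta|+\kappa\sup_{\calC_1}|w|\Big).
$$
\end{lemma}

\begin{proof}
Let $\|\cdot\|_r$ be the root mean square over $\calC_r$, and let $\omega(r)$ be the minimum of $\|w-l\|_r$ over affine functions $l$ of $\eta$. Let $w_1$ vanish at time $-r^2$ and solve, on $(-r^2,0]\times\R^d$,
$$
\partial_sw_1-\tfrac12A_{ij}(0)\partial_{ij}w_1=\tfrac12\partial_{ij}\big((A-A(0))_{ij}\,w1_{\calC_r}\big)-\dv(Vw1_{\calC_r}).
$$
Plancherel's theorem in space and Young's inequality in time give $\|w_1\|_r\le C\kappa r^\alpha\|w\|_r$. For affine $l$, the function $u=w-w_1-l$ solves a constant coefficient heat equation in $\calC_r$. So for $\tau\le1/2$ it is within $C\tau^2\|u\|_r$ of an affine function of $\eta$ on $\calC_{\tau r}$. Therefore
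$$\omega(\tau r)\le C\tau^2\omega(r)+C_\tau\kappa r^\alpha\|w\|_r .$$
Fix $\tau$ with $C\tau\le1/2$. Put $\omega_j=\tau^{-j}\omega(\tau^j)$, $S=\sum_{j\ge0}\omega_j$ and $M=\sup_j\tau^{-j}\|w\|_{\tau^j}$. The number $M$ is finite because $w(0,0)=0$. We have $\omega_{j+1}\le\frac12\omega_j+C\kappa\tau^{j\alpha}M$, hence $S\le2\omega_0+C\kappa M$.

The minimizers $l_j$ for the radii $\tau^j$ satisfy
$$|\nabla l_{j+1}-\nabla l_j|+\tau^{-j}|l_{j+1}(0)-l_j(0)|\le C\omega_j .$$
By smoothness, $l_j(0)\to0$ and $\nabla l_j\to\nabla w(0,0)$. Thus $|\nabla l_j-\nabla l_0|+\tau^{-j}|l_j(0)|\le CS$, and so $M\le C(S+\|w\|_1)$. For small $\kappa$ we obtain
$$|\nabla w(0,0)-\nabla l_0|\le CS\le C(\omega_0+\kappa\|w\|_1).$$
Finally, $\omega_0+|\nabla l_0-\Xi|\le C\|w-\Xi\cdot\eta\|_1$.
\end{proof}

Fix a large $n$, write $h=h_n$, and take a point $o$ with $|o|\le4Dv_n$. We \emph{rescale around $o$} by setting
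$$q_t(x,y)=h^{d/2}p_{ht}(o+\sqrt h\,x,\,o+\sqrt h\,y).$$
This is the transition density of the generator $\calL$ with coefficients $\tilde a(x)=a(o+\sqrt h\,x)$ and $\tilde b(x)=\sqrt h\,b(o+\sqrt h\,x)$. Put $a_0=a(o)$ and $\beta=\sqrt h\,b(o)$, so that $|\beta|\le Cn$. Let $g_t(x,\cdot)$ be the Gaussian density with mean $x+t\beta$ and covariance $ta_0$. Put $R_t=\log(q_t/g_t)$ and $\eps=\alpha/7$.

\begin{lemma}\label{kernel}
For $n$ large, $t,t'\in\{1,2\}$ and $|x|,|x'|,|y|\le n^2$,
\begin{gather}
|R_t(x,y)|+|\nabla_xR_t(x,y)|+|\partial_tR_t(x,y)|\le h^\eps,\label{k1}\\
\big|\nabla_y\big(R_t(x,y)-R_{t'}(x',y)\big)\big|\le h^\eps.\label{k2}
\end{gather}
If moreover $|x|\le n^2/2$, then
\begin{equation}\label{k3}
\int_{|z|>n^2}q_1(x,z)q_1(z,y)\,dz\le e^{-cn^4}.
\end{equation}
\end{lemma}

\begin{proof}
We write $\delta$ for any quantity of the form $Cn^Ch^{\alpha/2}$.

\emph{Step 1: localized coefficients.} Compose $\tilde a$ and $\tilde b$ with a smooth $1$-Lipschitz map with bounded derivatives, which is the identity on $\{|x|\le n^3\}$ and takes its values in $\{|x|\le2n^3\}$. Denote the resulting objects by $\hat a,\hat b,\hat\calL,\hat q$. The quantities $|\hat a-a_0|$, $|\hat b-\beta|$ and the $\alpha$-H\"older seminorm of $\hat a$ are at most $\delta$.

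For $0<t\le3$, let $Z_t(x,y)$ and $G_t(x,y)$ be the centered Gaussian densities with covariances $t\hat a(y)$ and $(1+n^{-4})ta_0$, evaluated at $y-x-t\beta=:\sqrt t\,\xi$. Since $\delta\ll n^{-4}$, we have $Z\le Ce^{-c|\xi|^2/n^4}G$, and hence $(1+|\xi|)^3Z\le Cn^6G$. Also $|x-y|\le C\sqrt t\,(n+|\xi|)$. Therefore
$$
N:=(\hat\calL_x-\partial_t)Z=\tfrac12(\hat a(x)-\hat a(y))_{ij}\,\partial_{x_ix_j}Z+(\hat b(x)-\beta)\cdot\nabla_xZ
$$
satisfies $|N_t|\le\delta t^{\alpha/2-1}G_t$. Iterating Duhamel's formula $\hat q=Z+\hat q*N$, where $*$ is the space-time convolution of kernels, gives Levi's series $\hat q=Z+\sum_{k\ge1}Z*N^{*k}$ (cf.\ \cite[Chapter 1]{Fr}). As $G$ satisfies the Chapman--Kolmogorov equation,
$$|N^{*k}_t|\le\frac{(\delta\,\Gamma(\alpha/2))^k}{\Gamma(k\alpha/2)}\,t^{k\alpha/2-1}G_t .$$
Hence $|\hat q-Z|\le\delta G$ and $\hat q\le CG$.

\emph{Step 2: removing the localization.} The two diffusions have the same density $q^0\le\hat q\le CG$ when they are killed on leaving $\{|x|<n^3\}$. For either of them, let $\tau_1$ be the first visit to $\{|x|=n^3/2\}$ after the first exit from $\{|x|<n^3\}$, let $\tau_2$ be the first such visit after the next exit, and so on. For $|y|\le2n^2$ and any $x$, the strong Markov property shows that its transition density equals
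$$q_t^0(x,y)+\sum_{k\ge1}E_x\big[q^0_{t-\tau_k}(X_{\tau_k},y);\ \tau_k<t\big].$$
The drift is at most $Cn$ in the ball, so $P_x(\tau_k<3)\le2^{1-k}$. Moreover $G_s(z,y)\le e^{-cn^6}$ when $|z|=n^3/2$ and $s\le3$. Thus
$$|q_t(x,y)-\hat q_t(x,y)|\le Ce^{-cn^6}\qquad(x\in\R^d,\ |y|\le2n^2,\ t\le3).$$
In particular $\sup_zq_1(z,y)\le C$. Together with the exponential martingale bound for the exit from $\{|z|<n^2\}$, this proves \eqref{k3}.

If $t\in[\frac12,3]$ and $|x|,|y|\le2n^2$, then $|\xi|\le Cn^2$. In this range $G\le Cg$, $|Z/g-1|\le\delta$ and $g\ge e^{-Cn^4}$. Therefore
\begin{equation}\label{k0}
|q_t(x,y)/g_t(x,y)-1|\le\delta\qquad(t\in[\tfrac12,3],\ |x|,|y|\le2n^2).
\end{equation}

\emph{Step 3: proof of \eqref{k1}.} We use the interior $L^p$ estimate for uniformly parabolic equations with H\"older leading coefficients and bounded drift: the $W^{2,1}_p$ norm of a solution on a smaller cylinder is bounded by a constant times its $L^p$ norm on a larger one. For $p>2(d+2)$ this norm controls the solution, its gradient and the spatial $\frac12$-H\"older seminorm of its gradient (cf.\ \cite{Kr2,LSU}).

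Consider a cylinder centered at $(t,x)$ of parabolic radius $n^{-2}$. On it $g_\cdot(\cdot,y)$ varies by a bounded factor, and the drift is bounded once the cylinder is dilated to unit size. The functions $q$, $\partial_tq$ and $\partial_t^2q$ all solve $\partial_tu=\calL_xu$. Applying the estimate to them in turn shows that $\partial_t^2(q/g)$ and the $\frac12$-H\"older seminorm of $\nabla_x(q/g)$ are at most $Cn^C$ on the cylinder of half the radius. Now compare the derivatives with difference quotients, of step $h^{\alpha/3}$ in $x$ and $h^{\alpha/4}$ in $t$, and use \eqref{k0}. This gives $|\nabla_x(q/g)|+|\partial_t(q/g)|\le Cn^Ch^{\alpha/6}$, and \eqref{k1} follows.

\emph{Step 4: proof of \eqref{k2}.} Let $\ell=h^{\alpha/4}$ and
$$
w(s,\eta)=\frac{q_{t+\ell^2s}(x,y+\ell\eta)}{q_t(x,y)}-\frac{q_{t'+\ell^2s}(x',y+\ell\eta)}{q_{t'}(x',y)},\qquad
\Xi=\ell\,\nabla_y\log\frac{g_t(x,y)}{g_{t'}(x',y)}.
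$$
By the forward equation, $w$ satisfies the hypotheses of Lemma \ref{zero} with $\kappa=Cn\ell$. By \eqref{k0} and Taylor's formula for $g$, we have $|w-\Xi\cdot\eta|\le\delta$ and $|w|\le Cn^2\ell$ on $\calC_1$. Hence $|\nabla w(0,0)-\Xi|\le\delta$. The left side of \eqref{k2} equals $|\nabla w(0,0)-\Xi|/\ell$, which is at most $Cn^Ch^{\alpha/4}$.
\end{proof}

\section{\bf Inequalities for the dyadic midpoints}

Let $n$ be large and $h=h_n$. Call a pair $(x,y)$ \emph{admissible} if $|x|<4Dv_n$ and $|y-x|<8Dr_n$. The midpoint of the bridge from $x$ to $y$ has the law
$$\pi_{x,y}(dz)=\frac{p_h(x,z)\,p_h(z,y)}{p_{2h}(x,y)}\,dz .$$
Let $O$ be the open ball with center $(x+y)/2$ and radius $Dr_n$, and let $\bar\pi_{x,y}$ be $\pi_{x,y}$ conditioned on $O$.

The Gaussian profile $\calI=\Phi'\circ\Phi^{-1}$ is concave, symmetric about $\frac12$, and comparable to $s\sqrt{\log(1/s)}$ on $(0,\frac12]$. We shall use the following known fact. If $\nu$ is a Gaussian measure with covariance at most $K\,\mathrm{Id}$, conditioned on an open convex set, then for Lipschitz $f$
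\begin{equation}\label{gauss}
\nu|f-\nu f|\le C\,\nu|\nabla f|,\qquad \calI(\nu f)-\nu\,\calI(f)\le C\,\nu|\nabla f| .
\end{equation}
Here and below, inequalities involving $\calI(f)$ are meant for $0\le f\le1$. For the standard Gaussian measure these are the Cheeger and Bobkov inequalities \cite{Bob}, and they pass to $\nu$ by Caffarelli's contraction theorem \cite{Caf}.

\begin{lemma}\label{mid}
For admissible $(x,y)$ and Lipschitz $f$:
\begin{enumerate}
\item[(i)] $\pi_{x,y}(O)\ge1-e^{-cn^2}$;
\item[(ii)] $\bar\pi_{x,y}$ satisfies \eqref{gauss} with $C\sqrt h$ in place of $C$;
\item[(iii)] $|\nabla_x(\bar\pi_{x,y}f)|$ and $|\nabla_y(\bar\pi_{x,y}f)|$ are at most $(\frac12+Cnh^\eps)\,\bar\pi_{x,y}|\nabla f|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale around the first point of the pair, and keep this center fixed when differentiating. We use the same letters for the rescaled objects and identify measures with their densities. Now $|x|,|y|\le Cn$ and $O$ has radius $Dn$. The Gaussian counterpart of $\pi$ is
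$$\gamma(z)=g_1(x,z)g_1(z,y)/g_2(x,y),$$
which has mean $(x+y)/2$ and covariance $a_0/2$. By \eqref{k1}, $|\pi/\gamma-1|\le Ch^\eps$ for $|z|\le n^2$. Together with \eqref{k3} and $q_2(x,y)\ge e^{-Cn^2}$, this proves (i).

For (ii), note that \eqref{gauss} survives, up to a constant, a change of density which is bounded above and below. This is the argument of Holley and Stroock \cite{HS}. The left side of the first inequality is comparable to $\inf_s\nu|f-s|$, and that of the second equals
$$\inf_{0<s<1}\nu\big(\calI(s)+\calI'(s)(f-s)-\calI(f)\big),$$
where the integrand is nonnegative. Undoing the scaling produces the factor $\sqrt h$.

For (iii), let $\partial$ be the derivative with respect to $x$, or to $y$, along a unit vector $u$. In both cases $\partial\gamma=-\frac12u\cdot\nabla_z\gamma$, and \eqref{k1} and \eqref{k2} give $|\partial\pi-\partial\gamma|\le Cnh^\eps\gamma$ on $O$. Subtracting a constant, we may assume that $\bar\pi f=0$ at the pair considered. If $\mathbf n$ is the outer normal, then
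$$
\pi(O)\,\partial(\bar\pi f)=\int_Of\,\partial\pi+\frac12\int_{\partial O}f\,\pi\,u\cdot\mathbf n .
$$
With $\gamma$ in place of $\pi$, the right side equals $\frac12\int_O\gamma\,u\cdot\nabla f$. The error of this replacement is at most
$$Cnh^\eps\Big(\int_O|f|\gamma+\int_{\partial O}|f|\gamma\Big).$$
Put $\zeta=z-(x+y)/2$. Since $\zeta\cdot\nabla\gamma\le0$, the divergence theorem for the field $|f|\gamma\,\zeta/(Dn)$ gives $\int_{\partial O}|f|\gamma\le\int_O(|\nabla f|+d|f|)\gamma$. By (ii), $\int_O|f|\gamma\le C\int_O|\nabla f|\gamma$. It remains to use $\gamma\le(1+Ch^\eps)\pi$ on $O$, and to note that (iii) is invariant under the scaling.
\end{proof}

We call $e(x,y)=\partial_t\log p_t(x,y)|_{t=h}$ the \emph{energy} of a step. The next lemma says that a long step has a large energy, that two consecutive steps have the same energy in a weak sense, and that the last step has none in the same sense.

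\begin{lemma}\label{energy}
For admissible $(x,y)$,
\begin{equation}\label{e1}
e(x,y)\ge\frac{|y-x|^2}{2Kh^2}-\frac K2|b(x)|^2-\frac dh .
\end{equation}
Let $(\pi,\calE)$ be either $\big(\pi_{x,y},\ e(x,\cdot)-e(\cdot,y)\big)$ or $\big(p_h(x,z)dz,\ e(x,\cdot)\big)$. If $f\ge0$ is Lipschitz and vanishes for $|z-x|\ge4Dr_n$, then
\begin{equation}\label{e2}
\int f\calE\,d\pi\le\int\big(Cv_n|\nabla f|+f\big)\,d\pi .
\end{equation}
\end{lemma}

\begin{proof}
Rescale as before, which multiplies energies by $h$. We have
$$\partial_t\log g_t(x,y)|_{t=1}=\tfrac12(y-x)\cdot a_0^{-1}(y-x)-\tfrac12\beta\cdot a_0^{-1}\beta-\tfrac d2 ,$$
so \eqref{e1} follows from \eqref{k1}.

Let $(\gamma,\calE_0)$ be defined like $(\pi,\calE)$, with $g$ in place of $q$. A direct computation gives $\calE_0\gamma=-\dv(V\gamma)$, where $V=(y-x)/2$ in the first case and $V=(z-x+\beta)/2$ in the second. Take a smooth $\chi$ with values in $[0,1]$ and bounded first and second derivatives, equal to $1$ for $|z|\le n^2/2$ and to $0$ for $|z|\ge n^2$. By \eqref{k1}, the function $\rho=\chi(\calE\pi-\calE_0\gamma)$ satisfies $|\rho|\le Cn^4h^\eps\gamma\le\gamma$.

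We claim that $|\int\rho|\le e^{-cn^4}$. Write $\pi=q_1(x,\cdot)u$, with $u=q_1(\cdot,y)/q_2(x,y)$ in the first case and $u=1$ in the second. By time homogeneity, $\calE\pi=u\,\partial_tq_1(x,\cdot)-q_1(x,\cdot)\calL u$. Hence
$$
\int\chi\calE\pi=\int q_1(x,\cdot)\big(\calL(\chi u)-\chi\calL u\big)=\int\big(\calL\chi+\tilde a\nabla\chi\cdot\nabla\log u\big)\pi .
$$
Also $\int\chi\calE_0\gamma=\int\gamma\,V\cdot\nabla\chi$. Both integrands are supported in $n^2/2\le|z|\le n^2$. There $\pi\le2\gamma\le e^{-cn^4}$, and the other factors are at most $Cn^2$. This proves the claim.

On the support of $f$ we have $\chi=1$, $|V|\le Cn$ and $\gamma\le2\pi$. Put $\bar f=\int f\gamma$. By \eqref{gauss},
$$
\int f\calE\pi=\int\gamma\,V\cdot\nabla f+\int(f-\bar f)\rho+\bar f\int\rho\le Cn\int|\nabla f|\pi+2e^{-cn^4}\int f\pi .
$$
Undoing the scaling gives \eqref{e2}, because $nh^{-1/2}=v_n$ and $2e^{-cn^4}\le h$.
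\end{proof}

We now assemble the midpoints. Let $\mu_n$ be the law of $(X_{kh_n})_{1\le k\le2^n}$ on $\Omega_n=(\R^d)^{2^n}$, with the convention $x_0=0$. We give $\Omega_n$ the norm $\max_k|x_k|$ and measure gradients in the dual norm
$$\|\nabla F\|=\sum_k|\nabla_{x_k}F| .$$
Statements about gradients of Lipschitz functions are meant almost everywhere. Let
$$U_n=\{x\in\Omega_n:\ |x_k-x_{k-1}|<4Dr_n\text{ for all }k\}.$$
On $U_n$ we have $|x_k|<4Dv_n$. Since $r_{n-1}\le\sqrt2\,r_n$, consecutive points of an element of $U_{n-1}$ form admissible pairs at level $n$. Let $T_n$ be the Markov kernel which inserts between them independent midpoints with the laws $\bar\pi_{x_{k-1},x_k}$. It leads from $U_{n-1}$ into $U_n$, because $2\sqrt2+1<4$.

Fix a finest level $L>n$, which will later tend to infinity, and write $E$ for the expectation under $\mu_L$. For a function $F$ on $\Omega_L$, put $\av F_n=T_{n+1}\cdots T_LF$. This is a function on $U_n$. Let $S_n$ be the set of points of $\Omega_L$ whose restriction to level $n$ lies in $U_n$ and whose midpoints of levels $n+1,\dots,L$ all lie in their balls $O$. For large $n$ we have $\prod_{m>n}(1-e^{-cm^2})^{-2^m}\le2$. So the Markov property and Lemma \ref{mid}(i) give
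\begin{equation}\label{comp}
E[F1_{S_n}]\le\int_{U_n}\av F_n\,d\mu_n\le2E[F1_{S_n}]\qquad(F\ge0).
\end{equation}

\begin{lemma}\label{fine}
If $F$ is Lipschitz, then $\av F_n$ is locally Lipschitz, and on $U_n$
\begin{equation}\label{f1}
\|\nabla\av F_n\|+\big\langle|F-\av F_n|\big\rangle_n\le C\av{\|\nabla F\|}_n .
\end{equation}
If moreover $F\ge0$ and $0<s\le\frac12$, then
\begin{equation}\label{f2}
\sqrt{\log(1/s)}\,\av F_n\le C\av{\|\nabla F\|}_n\qquad\text{on }\{\av{1_{F>0}}_n\le s\}.
\end{equation}
The constants do not depend on $n$ or $L$.
\end{lemma}

\begin{proof}
The law of each inserted point depends only on its two neighbors. So Lemma \ref{mid}(iii) gives
$$\|\nabla T_mF\|\le(1+Cmh_m^\eps)\,T_m\|\nabla F\|,$$
and the product of these factors over $m$ converges. Applying Lemma \ref{mid}(ii) to one inserted point at a time, we get
$$T_m|F-T_mF|\le C\sqrt{h_m}\,T_m\|\nabla F\|,\qquad \calI(T_mF)-T_m\calI(F)\le C\sqrt{h_m}\,T_m\|\nabla F\|.$$
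Apply these inequalities to $\av F_m$ and sum over $n<m\le L$. This proves \eqref{f1}, as well as
$$\calI(\av F_n)\le\av{\calI(F)}_n+C\av{\|\nabla F\|}_n\qquad(0\le F\le1).$$
For $F\ge0$, apply the last inequality to the layers $F_j=\min\{1,(F/\eta-j)_+\}$, $j\ge0$. On the set in \eqref{f2} we have $\av{F_j}_n\le s$, so that $\calI(\av{F_j}_n)\ge\av{F_j}_n\calI(s)/s$. Moreover
$$\eta\sum_jF_j=F,\qquad\eta\sum_j\|\nabla F_j\|=\|\nabla F\|,\qquad\eta\sum_j\calI(F_j)\le\eta .$$
Summing over $j$ and letting $\eta\to0$ proves \eqref{f2}.
\end{proof}

\section{\bf The isoperimetric inequality}

We first show that the paths with a large increment can be cut off.

\begin{proposition}\label{cut}
For $n$ large and $L>n$ there is a Lipschitz function $\psi_n:\Omega_L\to[0,1]$ with the following properties. It vanishes outside $S_n$, and also wherever an increment of level $n$ exceeds $Dr_n$. For every bounded Lipschitz $f\ge0$,
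\begin{equation}\label{U}
v_nE[f(1-\psi_n)]+E\big[f\|\nabla\psi_n\|\big]\le C\big(E\|\nabla f\|+Ef+\eta_L\sup f\big),
\end{equation}
where $\eta_L\to0$ as $L\to\infty$.
\end{proposition}

\begin{proof}
For a dyadic interval $I=[s,s+h_m]$ of level $m=m(I)$, let $\Delta_I$ be the increment over $I$. Put $r_I=e^{\Lambda s}r_m$, so that $r_m\le r_I\le Dr_m$.

\emph{Step 1: one fast interval.} Let $m$ be large and $I=[(j-1)h_m,jh_m]$. Let $G\ge0$ be a Lipschitz function on $\Omega_m$ which vanishes unless
\begin{equation}\label{supp}
|\Delta_I|\ge r_I/2\qquad\text{and}\qquad|\Delta_J|\le2r_J\ \text{ for all $J$ of level $m$}.
\end{equation}
We claim that
\begin{equation}\label{hardy}
v_m\int G\,d\mu_m\le C\int\|\nabla G\|\,d\mu_m .
\end{equation}
Put $N=2^m$, $e_k=e(x_{k-1},x_k)$ and $v=r_I/h_m\ge v_m$. Under \eqref{supp}, summing a geometric series gives $|x_{j-1}|\le2v/\Lambda$, and so $|b(x_{j-1})|\le2K+v/(4K)$. Since $N=v_m^2/m^2$, inequality \eqref{e1} yields
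$$e_j\ge\frac{v^2}{8K}-\frac K2\Big(2K+\frac v{4K}\Big)^2-dN\ge\frac{v_m^2}{16K}.$$
On the other hand,
$$e_j=\sum_{k=j}^{N-1}(e_k-e_{k+1})+e_N .$$
Given the other coordinates, $x_k$ has the law $\pi_{x_{k-1},x_{k+1}}$ if $k<N$, and the law $p_{h_m}(x_{N-1},z)dz$ if $k=N$. The support of $G$ lies in $U_m$, so \eqref{e2} applies to each section $x_k\mapsto G(x)$ which is not identically zero. Summing over $k$,
$$\frac{v_m^2}{16K}\int G\,d\mu_m\le\int Ge_j\,d\mu_m\le Cv_m\int\|\nabla G\|\,d\mu_m+\frac{v_m^2}{m^2}\int G\,d\mu_m .$$
This proves \eqref{hardy}.

\emph{Step 2: a partition of unity.} For $I$ of level $m\in[n,L]$, let
$$\theta_I=\min\Big\{1,\ \frac{(e^{4m|\Delta_I|/r_I-2m}-1)_+}{e^{2m}-1}\Big\}.$$
Then $\theta_I=0$ if $|\Delta_I|\le r_I/2$, $\theta_I=1$ if $|\Delta_I|\ge r_I$, and
$$\|\nabla\theta_I\|\le8\cdot2^{m/2}(\theta_I+2e^{-2m}).$$
Order these intervals totally, with the finer levels first, and put
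$$\chi_I=\theta_I\prod_{J\prec I}(1-\theta_J),\qquad\psi_n=\prod_J(1-\theta_J).$$
Then $\psi_n+\sum_I\chi_I=1$. A midpoint of level $m$ lies in its ball $O$ as soon as the two adjacent increments are smaller than $Dr_m$. Hence $\psi_n$ vanishes where it should.

Let $\Gamma=\|\nabla\psi_n\|+\sum_I\|\nabla\chi_I\|$ and expand it by the product rule. The term $\|\nabla\theta_J\|$ gets the coefficient $\prod_{J'\prec J}(1-\theta_{J'})$ from $\chi_J$. Its coefficients from $\psi_n$ and from the $\chi_I$ with $I\succ J$ add up to the same product. Since $2^{m/2}\le v_m/n$ and $32\sum_{m\ge n}2^{3m/2}e^{-2m}\le1$, we obtain
\begin{equation}\label{Gam}
\Gamma\le\frac{16}n\sum_Iv_{m(I)}\chi_I+1 .
\end{equation}

\emph{Step 3: summation.} Let $I$ have level $m<L$. Where $\chi_I\ne0$, we have $|\Delta_J|<r_J$ for all $J$ of levels $m+1,\dots,L$. Such a point lies in $S_m$ and satisfies \eqref{supp}, because the thresholds of the two halves of an interval $J$ add up to at most $2r_J$ for large $m$. So \eqref{hardy} applies to $G=\av{f\chi_I}_m$, extended by zero outside $U_m$. With \eqref{comp} and \eqref{f1}, this gives
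$$v_mE[f\chi_I]\le CE\|\nabla(f\chi_I)\| .$$
Let $\Sigma=\sum_Iv_{m(I)}E[f\chi_I]$. The intervals of level $L$ contribute at most $\eta_L\sup f$ to $\Sigma$, where
$$\eta_L=v_L\,P\big(|\Delta_I|>r_L/2\text{ for some $I$ of level }L\big).$$
As the coefficients are bounded, the exponential martingale inequality shows that $\eta_L=O(v_L2^Le^{-cL^2})\to0$. We have obtained
$$\Sigma\le C\big(E\|\nabla f\|+E[f\Gamma]\big)+\eta_L\sup f,$$
while $E[f\Gamma]\le16\Sigma/n+Ef$ by \eqref{Gam}. For $n$ large, both $\Sigma$ and $E[f\Gamma]$ are therefore bounded by the right side of \eqref{U}. The left side of \eqref{U} is at most their sum.
\end{proof}

\begin{proposition}\label{FK}
Let $f\ge0$ be a bounded Lipschitz function on some $\Omega_m$, with $\mu_m(f>0)\le s$ and $0<s\le\frac12$. Then
$$\sqrt{\log(1/s)}\int f\,d\mu_m\le C\int\|\nabla f\|\,d\mu_m .$$
\end{proposition}

\begin{proof}
We regard $f$ as a function on $\Omega_L$ for $L\ge m$. This does not change $\|\nabla f\|$.

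\emph{Step 1: small $s$.} Let $n$ be large, $h=h_n$, $F=f\psi_n$ and $G=\av F_n$. Cut $\Omega_n$ into cubes of side $h^2$. A cube $\mathcal Q$ which meets the support of $G$ is contained in $U_n$. Let $y$ be its center. By \eqref{k1}, $|\nabla_x\log p_h|\le Cv_n$ at admissible pairs, and $2^nv_nh^2\to0$. So on $\mathcal Q$ the density $\prod_kp_h(x_{k-1},x_k)$ of $\mu_n$ is within a factor $2$ of the product density $\prod_kp_h(y_{k-1},x_k)$. By \eqref{k1} again, each factor of this product varies by at most a factor $2$ on $\mathcal Q$ and is at least $e^{-Cn^2}$. The $L^1$ Poincar\'e inequality, applied to one factor at a time, now gives
$$
\int_{\mathcal Q}|G-G_{\mathcal Q}|\,d\mu_n\le Ch^2\int_{\mathcal Q}\|\nabla G\|\,d\mu_n,
$$
where $G_{\mathcal Q}$ is the $\mu_n$-mean of $G$ on $\mathcal Q$. Moreover
$$\mu_n(\mathcal Q)\ge\tfrac12\big(h^{2d}e^{-Cn^2}\big)^{2^n}\ge e^{-C_0v_n^2}$$
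for a constant $C_0=C_0(d,\alpha,K)$.

Suppose that $s\le e^{-(C_0+2)v_n^2}$. By \eqref{comp}, the set $A=\{\av{1_{F>0}}_n>e^{-v_n^2}\}\subset U_n$ satisfies $\mu_n(A)\le2se^{v_n^2}\le\frac12e^{-C_0v_n^2}$. So it fills at most half of each of these cubes, and
$$\int_AG\,d\mu_n\le Ch^2\int_{U_n}\|\nabla G\|\,d\mu_n+\frac12\int_{U_n}G\,d\mu_n .$$
On $U_n\setminus A$ we have $v_nG\le C\av{\|\nabla F\|}_n$ by \eqref{f2}. Adding the two bounds and using \eqref{comp} and \eqref{f1}, we get
$$v_nE[f\psi_n]\le CE\|\nabla(f\psi_n)\| .$$
Combine this with \eqref{U} and let $L\to\infty$. The result is $v_nEf\le C(E\|\nabla f\|+Ef)$, hence $v_nEf\le CE\|\nabla f\|$ for $n$ large. If $s$ is below a constant $s_0(d,\alpha,K)$, we may take the largest $n$ with $s\le e^{-(C_0+2)v_n^2}$. Then $\log(1/s)\le Cv_n^2$, and the proposition follows.

\emph{Step 2: $s_0\le s\le\frac12$.} It suffices to prove that $Ef\le CE\|\nabla f\|$. By \eqref{U}, we can fix $n=n(d,\alpha,K)$ so that
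\begin{equation}\label{out}
E[f1_{S_n^c}]\le\tfrac14\big(E\|\nabla f\|+Ef+\eta_L\sup f\big).
\end{equation}
The same inequality for the constant function $1$ shows that $\mu_L(S_n)\ge\frac7{10}$ when $L$ is large enough. The set $U_n$ is bounded and convex, and by \eqref{k1} the density of $\mu_n$ on it lies between two positive constants. So the restriction of $\mu_n$ to $U_n$ satisfies the $L^1$ Poincar\'e inequality. Consider the measure $\nu(F)=\int_{U_n}\av F_n\,d\mu_n$, whose mass is at most $1$. By \eqref{f1} and \eqref{comp}, there is a number $\kappa$ with $\nu|f-\kappa|\le CE\|\nabla f\|$. Since $\nu(f=0)\ge\frac7{10}-\frac12$, we also have $|\kappa|\le CE\|\nabla f\|$. Hence
$$E[f1_{S_n}]\le\nu(f)\le CE\|\nabla f\| .$$
Add \eqref{out} and let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
Let $A\subset\Omega_m$ have positive measure, and put $M(r)=\mu_m(A_r)$. The function
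$$f=\min\{\eta,\ (r+\eta-\dist(\cdot,A))_+\}$$
satisfies $\int\|\nabla f\|\,d\mu_m\le M(r+\eta)-M(r)$. Apply Proposition \ref{FK} to $f$ if $M(r)<\frac12$, and to $\eta-f$ if $\frac12\le M(r)<1$. Letting $\eta\downarrow0$, we find that $M'(r)\ge c\,\calI(M(r))$ wherever $M$ is differentiable. Thus the nondecreasing function $\Phi^{-1}\circ M$ has derivative at least $c$ almost everywhere on $\{M<1\}$. It follows that $\mu_m$ satisfies \eqref{GI}, with $c$ independent of $m$. Polygonal interpolation embeds $\Omega_m$ isometrically in $W$, and the images of the $\mu_m$ converge weakly to $P$. Lemma \ref{stab} completes the proof.
\end{proof}

\section{\bf Singular drifts, degenerate and time-dependent coefficients}

Since Theorem \ref{th-1} asks only for H\"older continuity, it combines directly with Zvonkin's transformation \cite{Zv}, which was applied to transport inequalities in \cite{BMT,SYZ}.

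\begin{theorem}\label{th-2}
Assume \eqref{Ha} and let $b=b_1+b_2$, with $b_1\in L^p(\R^d;\R^d)$, $d<p<\infty$, and $b_2$ bounded. Then \eqref{sde} has a weak solution whose law satisfies \eqref{GI}, hence \eqref{LS} and \eqref{T2}. The constants depend only on $d,\alpha,K,p,\|b_1\|_p$ and $\|b_2\|_\infty$.
\end{theorem}

\begin{proof}
For large $\lambda$ and $f\in L^p$, the equation $\lambda u-\frac12a_{ij}\partial_{ij}u=f$ has a unique solution in $W^{2,p}$, and $\lambda\|u\|_p+\|\nabla^2u\|_p\le C\|f\|_p$ (cf.\ \cite{Kr2}). By interpolation, $\|\nabla u\|_\infty\le C\lambda^{-(1-d/p)/2}\|f\|_p$. So for large $\lambda$ a contraction argument gives $u\in W^{2,p}(\R^d;\R^d)$ with
$$\lambda u-\tfrac12a_{ij}\partial_{ij}u-(\nabla u)b_1=b_1,\qquad\|\nabla u\|_\infty\le\tfrac12 .$$
The map $\Psi(x)=x+u(x)$ is bi-Lipschitz, $u$ is bounded and $\nabla\Psi$ is H\"older continuous. Hence Theorem \ref{th-1} applies to the diffusion $Y$ which starts at $\Psi(x_0)$ and has the coefficients $(\nabla\Psi\,\sigma)\circ\Psi^{-1}$ and $(\lambda u+\nabla\Psi\,b_2)\circ\Psi^{-1}$. By the It\^o--Krylov formula \cite[Section 2.10]{Kr1} for $\Psi^{-1}\in W^{2,p}_{\rm loc}$, the process $\Psi^{-1}(Y)$ solves \eqref{sde}. Now use Lemma \ref{stab}.
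\end{proof}

The laws in the next theorem satisfy \eqref{T2}, by \cite[Theorem 1]{Us}.

\begin{theorem}\label{th-3}
Inequality \eqref{LS}, and hence \eqref{GI}, fails for
\begin{enumerate}
\item[(a)] some time-dependent, uniformly elliptic equation in $\R^2$ without drift, whose diffusion coefficient is smooth, bounded and uniformly Lipschitz in space;
\item[(b)] some time-homogeneous degenerate equation in $\R^3$ whose coefficients are bounded together with all their derivatives.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi,\varsigma:\R\to[0,1]$ be smooth, with $\phi\not\equiv0$ supported in $(\frac12,1)$ and $\varsigma\not\equiv0$ on $[0,\frac12]$. Put
$$\ell(t)=\int_0^t\varsigma(u)^2\int_u^1\phi(r)\,dr\,du,\qquad\ell_0=\ell(\tfrac12)>0,\qquad S(u)=\sin u+\cos u,$$
and consider the system, started at the origin,
$$dX_t=\varsigma(t)\,dB^1_t,\qquad dY_t=\sqrt{3+\phi(t)\ell(t)S(X_t/\ell(t))}\;dB^2_t .$$
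The choice $\varsigma=1$ gives an equation of type (a). If $\varsigma$ is supported in $(0,\frac12)$, then $\ell=\ell_0$ on the support of $\phi$, and adding time as a third coordinate gives an equation of type (b). In this proof the constants may depend on $\phi$ and $\varsigma$.

For large $k\in2\pi\mathbb N$, put $M=k^{3/4}$, $\chi(u)=(e^{-Mu}-e^{-M\ell_0})_+$ and
$$F=\exp\big(\sqrt{k/2}\;Y_1\big)\,\chi(\|X-k\ell\|).$$
Given $X$, the variable $Y_1$ is centered Gaussian. Moreover $\ell(t)$ is the covariance of $X_t$ and $\int_0^1\phi X\,dt$. The Cameron--Martin formula for the shift $k\ell$ and the periodicity of $S$ therefore give, for every functional $\Theta\ge0$,
$$
E\big[e^{\sqrt{2k}\,Y_1}\Theta(X-k\ell)\big]=N_k\,E\Big[\Theta(X)\exp\Big(-k\int_0^1\phi\,\ell\;U(X/\ell)\,dt\Big)\Big].
$$
Here $N_k>0$ does not depend on $\Theta$, and $U(u)=1+u-S(u)$. We have $0\le U(u)\le u^2$ for $|u|\le1$. So the weight on the right is at most $1$ on $\{\|X\|\le\ell_0\}$. On the event $\{\|X\|\le k^{-1/4}\}$, both the weight and $\chi(\|X\|)$ are at least $e^{-C\sqrt k}$. By the small ball estimate for Brownian motion, so is the probability of this event. Hence $EF^2\ge N_ke^{-C\sqrt k}$. Since $|\chi'|\le M(\chi+e^{-M\ell_0})1_{[0,\ell_0]}$, we obtain
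$$E|\nabla F|^2\le2\big(\sqrt{k/2}+M\big)^2EF^2+2M^2e^{-2M\ell_0}N_k\le Ck^{3/2}EF^2 .$$
On the other hand, $F\ne0$ implies $X_1\ge(k-1)\ell_0$. By Jensen's inequality,
$$\Ent(F^2)\ge EF^2\,\log\frac1{P(F\ne0)}\ge ck^2EF^2 .$$
If \eqref{LS} held, it would extend to $F$, on replacing $Y_1$ by $\min(Y_1,j)$ and letting $j\to\infty$. This is impossible for large $k$.
\end{proof}

\noindent{\bf Remark:} The transition densities of example (a) satisfy two-sided Gaussian bounds (cf.\ \cite{MPZ}). So Theorem \ref{th-1} does not follow from such bounds, even when they are combined with \eqref{T2}.

\end{document}
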